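\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Oh}{\mathcal{O}}

\title{A short proof of the convergence rates of perturbed inertial primal-dual dynamics with damping and scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of He, Hu and Fang for a perturbed inertial primal-dual dynamic associated with a linearly constrained convex problem in Hilbert spaces. Their eleven theorems follow from one statement, whose proof uses an explicit energy and no auxiliary lemma. The same argument gives the full rate for the objective and the constraint under every admissible scaling, and reaches an endpoint exponent that their analysis excludes.
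\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $\Hi_1,\Hi_2$ be real Hilbert spaces, $f:\Hi_1\to\mathbb R$ a convex $C^1$ function, $A:\Hi_1\to\Hi_2$ a bounded linear operator with adjoint $A^T$, and $b\in\Hi_2$. For the problem
\[
\min_x\ f(x)\quad\text{s.t.}\quad Ax=b,
\]
He, Hu and Fang \cite{HHF} studied the dynamic
\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\dfrac{\alpha}{t^r}\dot x=-\beta(t)\big(\nabla f(x)+A^T(\lambda+\delta t^s\dot\lambda)+\sigma A^T(Ax-b)\big)+\epsilon(t),\\[2mm]
\ddot\lambda+\dfrac{\alpha}{t^r}\dot\lambda=\beta(t)\big(A(x+\delta t^s\dot x)-b\big)
\end{cases}
\end{equation}
on $[t_0,+\infty)$, $t_0>0$. Here $\alpha,\delta>0$, $\sigma\ge0$ and $0\le r\le s\le1$. The scaling $\beta$ is positive and $C^1$, and the perturbation $\epsilon$ is locally integrable. A global solution is a $C^1$ pair $(x,\lambda)$ that has a locally absolutely continuous derivative and satisfies \eqref{dyn} almost everywhere. As in \cite{HHF}, the results concern any given global solution.

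The Lagrangian and the augmented Lagrangian are
\[
\La(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle,\qquad
\La^\sigma(x,\lambda)=\La(x,\lambda)+\frac\sigma2\|Ax-b\|^2.
\]
We assume that a saddle point $(x^*,\lambda^*)$ exists and fix one, so that $Ax^*=b$ and $\nabla f(x^*)=-A^T\lambda^*$. Both Lagrangians equal $f(x^*)$ when $x=x^*$, and convexity gives
\begin{equation}\label{gap}
0\le\La(x,\lambda^*)-f(x^*)\le\La^\sigma(x,\lambda^*)-f(x^*)\qquad\text{for all }x\in\Hi_1.
\end{equation}
Our aim is a simpler proof of the convergence theorems of \cite{HHF}.

\subsection{Related works}

\subsubsection{Inertial dynamical systems with damping and scaling coefficients}

For $A=0$ and $b=0$, the first equation of \eqref{dyn} is an inertial gradient system. With damping $\alpha/t$ and $\beta\equiv1$, Su et al.\ \cite{SBC} proved the rate $\Oh(t^{-2})$ for $\alpha\ge3$, and Attouch et al.\ \cite{ACRsub} and Apidopoulos et al.\ \cite{AAD} proved $\Oh(t^{-2\alpha/3})$ for $\alpha\le3$. Balti and May \cite{BM} treated the perturbed system with damping $\alpha/t^r$, $r<1$. Time scaling was studied by Wibisono et al.\ \cite{WWJ} and Attouch et al.\ \cite{ACRscale}. The idea of measuring the distance from an extrapolated point to a minimizer comes from this literature.

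\subsubsection{Inertial primal-dual dynamics}

Zeng et al.\ \cite{ZLC} introduced \eqref{dyn} with $r=s=1$, $\beta\equiv1$ and $\epsilon=0$. He et al.\ \cite{HHFsep} and Attouch et al.\ \cite{ACFR} allowed more general coefficients. In \cite{ACFR} and \cite{HHF}, the energy contains undetermined functions that must satisfy a system of differential equalities and inequalities. In \cite{HHF} this system is solved separately in four regimes, and the objective and the constraint are shown to decay as fast as the Lagrangian gap only for extremal scalings.

Simpler proofs are known in the unperturbed case $r=s=1$, $2\le1/\delta\le\alpha-1$. For $\beta\equiv1$, Bo\c t and Nguyen \cite{BN} obtained the full feasibility rate by letting the reference multiplier range over a unit ball. Hulett and Nguyen \cite{HN} included scaling and shortened the proof: they integrate the dual equation by parts and apply an integral lemma adapted from \cite{HHFfast}. Recently, He et al.\ \cite{HHXF} proved trajectory convergence and, for noncritical parameters, little-$o$ rates in finite dimensions. Chang and Mesbahi \cite{CM} treated general extrapolation in Bregman geometries. In \cite{BN,HN,HHXF,CM}, the coefficient $k$ in \eqref{k} below is a nonnegative constant. The theorems of \cite{HHF} also require $k$ to be allowed to vary, to be unbounded, or to be negative.

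Our proof builds on these works. When $r=s=1$, $k\ge0$ and the exponent $p$ below equals $2$, our energy is a constant multiple of that of \cite{BN,HN}. The ball of multipliers and the bound on the quadratic part of the energy over that ball are from \cite{BN}. First-order formulations in the extrapolated variable appear in \cite{Luo,CM}. The simplification comes from two observations.
\begin{itemize}
\item After division by $k>0$, the weights in the energy are monotone by inspection, so no system of conditions has to be solved. For $k\le0$ the same form of energy works with $|k|$ in place of $k$.
\item The energy at a nonoptimal multiplier can be large only while the corresponding gap is positive, and then it is nonincreasing up to an integrable error. This gives the feasibility rate for all scalings at once, without integrating the dual equation or using an integral lemma.
\end{itemize}

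\subsection{Organisation}

Section 2 states and proves the theorem and then derives the results of \cite{HHF} from it. Section 3 contains concluding comments. The appendix gives an example concerning $\sigma=0$.

\section{Main results}

\begin{theorem}\label{main}
Let $p\le r+s$. Suppose that $\alpha\delta>1$ if $r=s<1$, and that $p\le2(\alpha-1/\delta)$ if $r=s=1$. Assume
\begin{equation}\label{hyp}
\omega(t):=\frac1\delta t^{p-s}\beta(t)-\frac{d}{dt}\big(t^p\beta(t)\big)\ge0\quad(t\ge t_0),
\qquad\int_{t_0}^{+\infty}t^{p/2}\|\epsilon(t)\|\,dt<+\infty.
\end{equation}
Then every global solution of \eqref{dyn} has the following properties.
\begin{itemize}
\item[(i)] $\int_{t_0}^{+\infty}\omega\,\big(\La^\sigma(x,\lambda^*)-f(x^*)\big)\,dt<+\infty$ and $\int_{t_0}^{+\infty}\sigma t^{p-s}\beta\,\|Ax-b\|^2\,dt<+\infty$.
\item[(ii)] If $r<1$ or $(\alpha-1)\delta>1$, then $\int_{t_0}^{+\infty}t^{p-r}\big(\|\dot x\|^2+\|\dot\lambda\|^2\big)\,dt<+\infty$.
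\item[(iii)] $\|x-x^*\|+\|\lambda-\lambda^*\|=\Oh(t^{(r+s-p)/2})$ and $\|\dot x\|+\|\dot\lambda\|=\Oh(t^{-p/2})$.
\item[(iv)] Each of $\La(x,\lambda^*)-f(x^*)$, $\|Ax-b\|$ and $|f(x)-f(x^*)|$ is $\Oh\big(1/(t^p\beta(t))\big)$.
\end{itemize}
\end{theorem}

We begin with the only computation that uses the dynamic. Put $h(t)=\delta t^s$ and
\begin{equation}\label{k}
k=\frac{\alpha}{t^r}h-\dot h-1=t^{s-r}\kappa,\qquad\text{where}\quad\kappa(t)=\alpha\delta-s\delta t^{r-1}-t^{r-s}.
\end{equation}
For a fixed multiplier $\mu\in\Hi_2$, let
\[
z=(x-x^*,\lambda-\mu),\qquad u=(u_1,u_2)=z+h\dot z,\qquad G_\mu(t)=\La^\sigma(x(t),\mu)-f(x^*).
\]
With $g=\nabla f(x)+A^T\mu+\sigma A^T(Ax-b)$, the dynamic \eqref{dyn} becomes
\begin{equation}\label{first}
\dot u+k\dot z+h\beta\,(g+A^Tu_2,\,-Au_1)=(h\epsilon,0).
\end{equation}
The chain rule gives $\langle g,\dot x\rangle=\dot G_\mu$, and convexity of $f$ gives $\langle g,x-x^*\rangle\ge G_\mu+\frac\sigma2\|Ax-b\|^2$. Take the inner product of \eqref{first} with $u$. The terms $\langle A^Tu_2,u_1\rangle$ and $-\langle Au_1,u_2\rangle$ cancel, so almost everywhere
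\begin{equation}\label{basic}
\frac12\frac{d}{dt}\|u\|^2+k\langle\dot z,u\rangle+h\beta\Big(h\dot G_\mu+G_\mu+\frac\sigma2\|Ax-b\|^2\Big)\le h\|\epsilon\|\,\|u_1\|.
\end{equation}
We will multiply \eqref{basic} by an explicit weight $w>0$. The corresponding energy is
\[
\E_\mu=\varphi\,G_\mu+Q_\mu,\qquad\text{where}\quad\varphi=wh^2\beta,\quad Q_\mu=\frac w2\big(\|u\|^2+|k|\,\|z\|^2\big),
\]
and we write $\psi=wh\beta-\dot\varphi$.

\subsection{Case $r<1$ or $(\alpha-1)\delta>1$}\label{pos}

\begin{proof}[Proof of Theorem \ref{main} in this case]
By \eqref{k}, $\kappa$ is nondecreasing. Its limit is $\alpha\delta$ if $r<s$, $\alpha\delta-1$ if $r=s<1$, and $(\alpha-1)\delta-1$ if $r=s=1$. Hence $\kappa$ lies between two positive constants on some interval $[t_1,+\infty)$. It suffices to work there, since all the quantities in (i)--(iv) are continuous. Take
\[
w=\frac{t^{p-r-s}}{k}=\frac{t^{p-2s}}{\kappa}.
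\]
Since $p\le r+s\le2s$, both $w$ and $wk$ are nonincreasing. Since $\varphi=\delta^2t^p\beta/\kappa$ and $1/\kappa$ is nonincreasing, $\psi\ge\delta^2\omega/\kappa\ge0$.

Multiply \eqref{basic} by $w$ and use $\langle\dot z,u\rangle=\frac12\frac d{dt}\|z\|^2+h\|\dot z\|^2$. Moving the nonincreasing weights $w$ and $wk$ inside the derivatives of $\|u\|^2$ and $\|z\|^2$ can only lower the left side. Therefore
\begin{equation}\label{energy}
\dot\E_\mu+\psi\,G_\mu+\frac\sigma2wh\beta\|Ax-b\|^2+\delta t^{p-r}\|\dot z\|^2\le e\sqrt{Q_{\lambda^*}},\qquad e:=\sqrt{2w}\,h\|\epsilon\|.
\end{equation}
On the right we used $\frac w2\|u_1\|^2\le Q_{\lambda^*}$, which holds because $u_1$ does not depend on $\mu$. The function $e=\Oh(t^{p/2}\|\epsilon\|)$ is integrable by \eqref{hyp}.

\medskip
\noindent\textbf{Step 1: $\mu=\lambda^*$.}
By \eqref{gap}, $G_{\lambda^*}\ge0$, so $0\le Q_{\lambda^*}\le\E_{\lambda^*}$. Integrating \eqref{energy} shows that the maximum $m$ of $\E_{\lambda^*}$ on any interval $[t_1,T]$ satisfies
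\[
m\le\E_{\lambda^*}(t_1)+\sqrt m\int_{t_1}^{+\infty}e\,dt.
\]
This bounds $m$ independently of $T$. Thus $Q_{\lambda^*}$ is bounded and $I:=\int_{t_1}^{+\infty}e\sqrt{Q_{\lambda^*}}\,dt$ is finite. The three nonnegative terms on the left of \eqref{energy} then have total integral at most $\E_{\lambda^*}(t_1)+I$, which proves (i) and (ii). The bound on $Q_{\lambda^*}$ says that
\begin{equation}\label{uz}
\|u\|=\Oh(t^{s-p/2}),\qquad\|z\|=\Oh(t^{(r+s-p)/2}).
\end{equation}
As $\dot z=(u-z)/h$ and $r\le s$, this proves (iii).

\medskip
\noindent\textbf{Step 2: $\|\mu-\lambda^*\|\le1$.}
Replacing $\lambda^*$ by $\mu$ shifts $z$ and $u$ by a vector of norm at most $1$, so $Q_\mu\le2Q_{\lambda^*}+w+w|k|$. Hence there is a constant $C$, independent of $\mu$, such that
\[
Q_\mu\le C\ \text{ on }[t_1,+\infty),\qquad\E_\mu(t_1)\le C.
\]
Given $t\ge t_1$, let $t'$ be the last time in $[t_1,t]$ at which $\E_\mu\le C$. On $(t',t]$ we have $\varphi G_\mu=\E_\mu-Q_\mu>0$, so \eqref{energy} gives $\dot\E_\mu\le e\sqrt{Q_{\lambda^*}}$ there. It follows that
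\[
\varphi(t)G_\mu(t)\le\E_\mu(t)\le C+I.
\]
Since $G_\mu=G_{\lambda^*}+\langle\mu-\lambda^*,Ax-b\rangle$, taking the supremum over $\mu$ yields
\[
\varphi\,\big(G_{\lambda^*}+\|Ax-b\|\big)\le C+I.
\]
Here $\varphi$ is at least a positive constant times $t^p\beta$. By \eqref{gap}, $0\le\La(x,\lambda^*)-f(x^*)\le G_{\lambda^*}$, and so $|f(x)-f(x^*)|\le G_{\lambda^*}+\|\lambda^*\|\,\|Ax-b\|$. This proves (iv).
\end{proof}

\subsection{Case $r=s=1$ and $(\alpha-1)\delta\le1$}\label{neg}

\begin{proof}[Proof of Theorem \ref{main} in this case]
Now $k=(\alpha-1)\delta-1\le0$ is constant. Take $t_1=t_0$ and $w=t^{p-2}$. Then $w$ is nonincreasing, $\varphi=\delta^2t^p\beta$ and $\psi=\delta^2\omega$. From $h\langle\dot z,u+z\rangle=\|u\|^2-\|z\|^2\le\|u\|^2$ we get
\[
k\langle\dot z,u\rangle\ge\frac{|k|}2\frac d{dt}\|z\|^2-\frac{|k|}{h}\|u\|^2.
\]
Consequently,
\[
w\Big(\frac12\frac d{dt}\|u\|^2+k\langle\dot z,u\rangle\Big)-\dot Q_\mu
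\ge-\Big(\frac{\dot w}2+\frac{w|k|}{h}\Big)\|u\|^2
=\frac wt\Big(\alpha-\frac1\delta-\frac p2\Big)\|u\|^2\ge0.
\]
So \eqref{basic} again gives \eqref{energy}, without the term $\delta t^{p-r}\|\dot z\|^2$. That term was used only for (ii), which asserts nothing in this case.

The rest of Steps 1 and 2 applies unchanged, with one exception: when $k=0$, the bound on $Q_{\lambda^*}$ gives only the first half of \eqref{uz}. To get the second half, integrate
\[
\frac d{dt}\big(t^{1/\delta}z\big)=\frac1\delta t^{1/\delta-1}u=\Oh(t^{1/\delta-p/2}).
\]
Since $p\le2$, this gives $\|z\|=\Oh(t^{1-p/2})$, as required. (For $p=2$, the passage from $u$ to $z$ is also made in \cite[Theorem 2.1]{HHXF}.)
\end{proof}

\begin{remark}
In our notation, the energies of \cite{ACFR,HHF} give $\frac12\|z\|^2$ the coefficient $wk-h\dot w$. The correction $-h\dot w$ cancels the mixed term that appears when $\frac12\dot w\|u\|^2$ is expanded in $z$ and $\dot z$. One must then check the sign of this coefficient, a condition on its derivative, and the sign of the resulting coefficient of $\|\dot z\|^2$. We leave the nonpositive term $\frac12\dot w\|u\|^2$ unexpanded, so these checks do not arise.
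\end{remark}

\subsection{Summary of results}

The condition $\omega\ge0$ reads
\[
t^s\dot\beta(t)\le\Big(\frac1\delta-pt^{s-1}\Big)\beta(t).
\]
With $p$ as in Table \ref{tab}, the assumptions \eqref{hyp} are exactly those made on $\beta$ and $\epsilon$ in \cite{HHF}, where $\alpha\delta>1$ is also assumed when $r=s<1$. In the third row, $p=2(\alpha-1/\delta)\le2$ and $1/\delta-p=\tau$. In the fourth, $p<2(\alpha-1/\delta)$. Only the third row needs Section \ref{neg}.

\begin{table}[ht]
\centering
\caption{The theorems of \cite{HHF} as instances of Theorem \ref{main}}\label{tab}
\renewcommand\arraystretch{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Parameters & $p$ & General $\beta$ & Extremal $\beta$\\
\hline
$r=0$, $s\in[0,1]$ & $s$ & Thm.\ 2.1 & Thms.\ 2.2--2.4\\
\hline
$r\in(0,1)$, $s\in[r,1]$, $\tau\in(0,r+s)$ & $\tau$ & Thm.\ 2.5 & Thms.\ 2.6, 2.7\\
\hline
$r=s=1$, $0\le\tau\le\alpha\le3$, $\delta=\frac3{2\alpha+\tau}$ & $\frac{2(\alpha-\tau)}3$ & Thm.\ 2.8 & Thm.\ 2.9\\
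\hline
$r=s=1$, $2\le\frac1\delta<\alpha-1$ & $2$ & Thm.\ 2.10 & Thm.\ 2.11\\
\hline
\end{tabular}
\end{table}

\emph{General scalings.} The integral estimates of \cite{HHF} are (i) and (ii), apart from those in \cite[Theorem 2.8(ii)]{HHF}. The latter concern $t^{2\rho-1}\beta G_{\lambda^*}$ and $t^{2\rho-1}(\|\dot x\|^2+\|\dot\lambda\|^2)$ with $2\rho<p$. Both functions are $\Oh(t^{2\rho-p-1})$ by Step 1, hence integrable. The velocity rates follow from (iii), as does boundedness of the trajectory in the first and fourth rows, where $p=r+s$. The rate for the Lagrangian gap is in (iv). When $t^p\beta\to+\infty$, (iv) also implies the weaker estimate $\|Ax-b\|=\Oh((t^p\beta)^{-1/2})$ stated in \cite{HHF}.

\emph{Extremal scalings.} These are the scalings with $\omega\equiv0$, that is,
\[
t^p\beta(t)=c\exp\Big(\frac{t^{1-s}}{\delta(1-s)}\Big)\quad(s<1),\qquad t^p\beta(t)=c\,t^{1/\delta}\quad(s=1),
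\]
with $c>0$. Substituting them in (iv) gives the seven theorems in the last column.

\begin{remark}\label{sigma}
The second estimate in (i) has content only for $\sigma>0$. This hypothesis is explicit in \cite[Theorem 2.1]{HHF}. It is not repeated in Theorems 2.5, 2.8 and 2.10 there, but their proofs also bound the integral only with the factor $\sigma$. We therefore read that assertion with $\sigma>0$; the appendix shows that it can fail otherwise. All the other conclusions are proved here for every $\sigma\ge0$.
\end{remark}

\begin{remark}
For $r\in(0,1)$, \cite[Corollary 2.1]{HHF} assumes \eqref{hyp} with $p=r+s$, but obtains rates only for exponents below $r+s$ and does not establish boundedness of the trajectory. Under the same assumptions, Theorem \ref{main} gives the rate $\Oh(1/(t^{r+s}\beta(t)))$ and a bounded trajectory.
\end{remark}

\section{Conclusion}

The convergence rates of \cite{HHF} all come from inequality \eqref{basic}, which is obtained by pairing the dynamic with the extrapolated variable. After multiplication by a monotone weight, the inequality is used twice. At the optimal multiplier it controls the trajectory, the velocity and the dissipation. At nearby multipliers it controls the constraint and the objective.

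\appendix
\section{An auxiliary example}

Take $\Hi_1=\Hi_2=\mathbb R$, $f=0$, $A=1$, $b=0$, $\sigma=0$, $\epsilon=0$, $r=s=1$, $\alpha=3$, $\delta=\frac12$ and $\beta(t)=2/t^2$. These data satisfy the assumptions of Theorem \ref{main} with $p=2$, and those of \cite[Theorem 2.8]{HHF} with $\tau=0$. The functions $x(t)=\cos\ln t$ and $\lambda(t)=\sin\ln t$ solve \eqref{dyn}, because
\[
\ddot x+\frac3t\dot x=-\frac{2\lambda+x}{t^2}=-\beta\Big(\lambda+\frac t2\dot\lambda\Big),\qquad
\ddot\lambda+\frac3t\dot\lambda=\frac{2x-\lambda}{t^2}=\beta\Big(x+\frac t2\dot x\Big).
\]
However,
\[
\int_{t_0}^{+\infty}t\beta\,|Ax-b|^2\,dt=\int_{t_0}^{+\infty}\frac{2\cos^2(\ln t)}{t}\,dt=+\infty.
\]
So the factor $\sigma$ in Theorem \ref{main}(i) cannot be removed.

\end{document}
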